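# Dimension-free priors for decomposable graphs using random subtrees of a skeleton

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decomposable graph can be generated by drawing a tree skeleton and giving each vertex an independent random subtree. We ask which priors arise when the skeleton is drawn before the number of vertices is known, and how large the skeleton must be. First, we show that this construction, on a real tree with randomly visited pendant leaves, produces exactly the exchangeable priors that are consistent under conditioning on variables. This represents all limits of chordal graphs, a problem left open by Janson. Second, we show that the exchangeable priors consistent under marginalization are exactly those obtained by cutting a skeleton at independent points. They are supported on line graphs of forests. Third, we determine the cost of a finite skeleton. With $m$ nodes, the worst-case proportion of misspecified vertex pairs is of order $m^{-1/2}$. Order $p^2$ nodes are necessary and sufficient to approximate every conditioning-consistent prior on $p$ vertices in total variation.

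## 1 Introduction

In an undirected graphical model, a graph $G$ on $[p]=\{1,\dots,p\}$ records the conditional independences of a random vector $Y=(Y_1,\dots,Y_p)$. Bayesian structure learning needs a prior on $G$. It is often confined to decomposable (chordal) graphs, for which the likelihood factorizes over cliques and separators. These are exactly the intersection graphs of subtrees of a tree (Gavril, 1974).

Elmasri (2022) turns this characterization into a hierarchical model. A tree $t$, the *skeleton*, is drawn first, and each vertex $v$ then receives a subtree $T_v$. In the random-walk algorithm of that paper, the subtrees grow independently, entering each neighboring node with probability $\rho$. They are also conditionally independent under the uniform and clique exponential family priors considered there, because the weight $\exp(\alpha\sum_C|C|-\beta\sum_S|S|)$ is a product over subtrees. All these models have the form

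$$t\sim\pi(t),\qquad T_1,\dots,T_p\mid t\ \text{ independent and identically distributed.}\tag{1}$$

The skeleton is given $p$ nodes there, but nothing in (1) ties $t$ to $p$. A skeleton drawn once defines a prior in every dimension, and these priors agree with one another. Which dimension-free priors can be built from a skeleton, and how large must it be?

Subtree constructions have been used to generate decomposable graphs by Elmasri (2017) and Şeker et al. (2018), among others. The converse question is tied to graph limits (Lovász and Szegedy, 2006; Diaconis and Janson, 2008). Diaconis, Holmes and Janson (2013) showed that every limit of interval graphs comes from independent intervals. Janson (2016, Examples 5.4 and 6.3) showed that the analogous statement for chordal graphs is false, whatever family of sets is used, and left open the problem of finding a natural representation of all chordal graph limits. We know of no later solution.

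Our first contribution (Sec. 3) is such a representation. The missing ingredient is visible in the random-walk algorithm: a vertex can occupy a private leaf, which other subtrees enter by independent coin tosses. We prove that a compact real tree with leaves of this kind accounts for every exchangeable prior that is consistent under conditioning.

Our second contribution (Sec. 4) treats marginalization, which is the relevant operation when variables go unobserved. The consistent priors again come from a skeleton, but the vertices now cut it. All their separators have at most one vertex, so none of them has full support for $p\ge4$. A finite version of this result applies to any exchangeable prior on $n$ variables, of which $p=o(\sqrt n)$ are observed.

Our third contribution (Sec. 5) gives matching upper and lower bounds on the size of the skeleton. The closest work is in property testing. There, de Joannis de Verclos (2019) treats nearly simplicial vertices separately, and Fiat and Ron (2021) approximate a chordal graph by one that has, roughly speaking, a junction tree of size polynomial in the inverse error. We show that the optimal size for error $\varepsilon$ is of order $\varepsilon^{-2}$.

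Real trees are an established tool for representing exchangeable tree structures (Forman, Haulk and Pitman, 2018). Our Lemma S1 is a version of the sampling representation of rooted trees in Hénard and Maillard (2016), proved by ultraproducts as in Elek and Szegedy (2012) and Elek and Tardos (2022). Longer proofs are in the Supplementary Material (SM).

## 2 Decomposable graphs and consistent priors

We use the terminology of Lauritzen (1996). Graphs have *vertices*, finite skeletons have *nodes*, and $u\sim v$ denotes adjacency. A decomposable graph on $n$ vertices has a junction tree with at most $n$ nodes, in which the cliques containing $v$ form a subtree $T_v$. Every nonempty inclusion-minimal set separating two given vertices labels an edge of this tree, so there are fewer than $n$ such sets (Blair and Peyton, 1993).

A *forest order* is a partial order $\preceq$ in which every set of ancestors $\mathrm{an}(v)=\{u:u\preceq v\}$ is a chain. We identify a finite forest order with the corresponding rooted forest. Every decomposable graph has a forest order on its vertices such that

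- **(L1)** adjacent vertices are comparable;
- **(L2)** if $u\prec v\prec w$ and $u\sim w$, then $u\sim v$.

Such an order is called a *layout* (Paul and Protopapas, 2022). To obtain one, root a junction tree and order the vertices by ancestry of the top nodes of their subtrees, breaking ties by label. By (L1) and (L2), the sets

$$L_v=\{v\}\cup\{w\succ v:w\sim v\}$$

are subtrees of the forest, and their intersection graph is $G$.

There are two ways to reduce a graphical model to a set $A$ of variables. The conditional law of $Y_A$ given the rest is Markov with respect to the induced subgraph $G_A$. The marginal law of $Y_A$ is Markov with respect to the *marginal graph* $G^A$, in which two vertices are adjacent when $G$ joins them by a path with no interior vertex in $A$ (Studený, 1997). On a skeleton, conditioning on $v$ erases the subtree $T_v$, while marginalizing over $v$ first contracts it to a point. Both operations therefore preserve decomposability.

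A *family of priors* is a sequence $\pi=(\pi_p)_{p\ge1}$, where $\pi_p$ is a law on decomposable graphs on $[p]$ that is exchangeable, meaning invariant under relabeling. The family is *consistent under conditioning* if $G_{[p]}$ has law $\pi_p$ whenever $G$ has law $\pi_{p+1}$. It is *consistent under marginalization* if the same holds for $G^{[p]}$.

Fix either operation. For a graph $H$ on $[p]$, let $s(H,G)$ be the probability that reducing $G$ to a uniform ordered sample of $p$ distinct vertices gives $H$. Call $\pi$ a *limit family* if $\pi_p(H)=\lim_n s(H,G_n)$ for all $p$ and $H$, for some decomposable graphs $G_n$ with sizes tending to infinity. The following reduction is standard.

**Proposition 1.** *For either operation, every consistent family is a mixture of limit families.*

*Proof.* By Kolmogorov's theorem there is a sequence $(G_n)$ in which $G_n$ has law $\pi_n$ and is the reduction of $G_{n+1}$. Let $\mathcal F_n$ be generated by the isomorphism types of $G_n,G_{n+1},\dots$. Averaging over permutations of $[n]$ gives $\mathbb P(G_p=H\mid\mathcal F_n)=s(H,G_n)$. These countably many reverse martingales converge almost surely and in mean. Their limits form a random limit family with expectation $\pi$. ∎

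A *real tree* is a metric space in which any two points $a,b$ are joined by a unique arc $[a,b]$, isometric to an interval. A *subtree* is a nonempty closed connected subset. Given a root $o$, we write $a\le b$ when $a\in[o,b]$. Subtrees of a compact real tree carry the Borel structure of the Hausdorff metric.

## 3 Decomposable graphs from subtrees of a skeleton

A *subtree scheme* consists of a compact real tree $t$, a probability space $(\Omega,\mu)$ of *types*, and the following measurable data:

- a set $K\subseteq\Omega$ of *core* types, the other types being *pendant*;
- a subtree $T_x$ of $t$ for each core type $x$;
- a point $\xi(y)\in t$ for each pendant type $y$;
- a visiting probability $\rho(x,y)\in[0,1]$ for each core $x$ and pendant $y$.

> **Algorithm 1: Subtrees of a skeleton.**
> 1. Draw types $x_1,\dots,x_p$ independently from $\mu$.
> 2. For each pendant vertex $j$, attach a new edge to $t$ at $\xi(x_j)$. The subtree of $j$ is the leaf at the end of this edge.
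> 3. Give each core vertex $i$ the subtree $T_{x_i}$. For each pendant $j$ with $\xi(x_j)\in T_{x_i}$, extend it to the leaf of $j$ with probability $\rho(x_i,x_j)$, independently.
> 4. Return the intersection graph of the $p$ subtrees.

Given the types, the edges are independent, with probabilities given by the symmetric kernel

$$W(x,y)=\begin{cases}\mathbf 1\{T_x\cap T_y\ne\emptyset\},&x,y\in K,\\ \rho(x,y)\,\mathbf 1\{\xi(y)\in T_x\},&x\in K,\ y\notin K,\\ 0,&x,y\notin K.\end{cases}\tag{2}$$

**Proposition 2.** *Algorithm 1 returns a decomposable graph, and its laws are consistent under conditioning.*

*Proof.* Choose a point in each subtree and in each nonempty pairwise intersection. These points span a finite tree, and restricting the subtrees to it preserves their intersection graph. Gavril's theorem now applies. Exchangeability and consistency follow from (2). ∎

**Example 1.** Run the random-walk algorithm of Elmasri (2022) on a star with many leaves. A typical walk starts at a leaf and reaches the center with probability $\rho$. If it does, it enters every other leaf with probability $\rho$. The limit is a subtree scheme with a one-point skeleton, core mass $\rho$ and constant visiting probability $\rho$. For $\rho=1/2$ this is precisely the example by which Janson (2016) showed that intersections of independent sets do not suffice.

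The pendant leaves are thus necessary. Our first theorem shows that nothing further is needed.

**Theorem 1.** *A family of priors is consistent under conditioning if and only if it is a mixture of subtree schemes. A graph limit is a limit of decomposable graphs if and only if it is represented by a kernel of the form (2).*

*In this representation, $t$ can be taken rooted and of total length $\mu(K)\le1$, with the point of $T_x$ nearest the root distributed according to length on $t$.*

The proof is in SM Section S2. One consequence is that, given the types, an edge can be random only if exactly one endpoint is pendant. The pendant vertices are simplicial and pairwise nonadjacent, and the rest of the graph is determined by the types.

## 4 Decomposable graphs from cuts of a skeleton

A *cut scheme* has as its skeleton a countable disjoint union of compact real trees. A type is either *isolated*, or a point of the skeleton marked *core* or *pendant*. The law of a type is arbitrary, except that core points must have no atoms.

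> **Algorithm 2: Cuts of a skeleton.**
> 1. Draw $p$ types independently. Let $\xi_v$ be the point of each non-isolated vertex $v$.
> 2. Join $u$ and $v$ if their points lie in the same tree and no core vertex $w\notin\{u,v\}$ has $\xi_w\in[\xi_u,\xi_v]$.

**Example 2.** Uniform core points on an interval give a path in random order, the graph of a Markov chain. One-point trees carrying pendant types give disjoint cliques, distributed as in the paintbox of Kingman (1978).

**Proposition 3.** *Algorithm 2 returns a decomposable graph, and its laws are consistent under marginalization.*

*Proof.* Let $u,v$ be connected but nonadjacent, so that $\xi_w\in[\xi_u,\xi_v]$ for a third, core vertex $w$. Along any path from $u$ to $v$, the segments of the edges cover $[\xi_u,\xi_v]$. One of them contains $\xi_w$, so $w$ is an endpoint of that edge. Hence $w$ separates $u$ from $v$, and no cycle contains two nonadjacent vertices.

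For consistency, let $w=p+1$. Suppose that $u,v$ are adjacent before $w$ is added but not after. Then $w$ is core, and almost surely $\xi_w$ is interior to $[\xi_u,\xi_v]$, so $u\sim w\sim v$. Conversely, suppose that $u\sim v$ or $u\sim w\sim v$ after the addition. Then $u\sim v$ before it, since $[\xi_u,\xi_v]\subseteq[\xi_u,\xi_w]\cup[\xi_w,\xi_v]$. ∎

**Theorem 2.** *A family of priors is consistent under marginalization if and only if it is a mixture of cut schemes. Every such family is supported on line graphs of forests.*

In the line graph of a forest, each minimal separator has at most one vertex, and each vertex lies in at most two maximal cliques. Already for $p=4$, this excludes the star and the graph with cliques $\{1,2,3\}$ and $\{2,3,4\}$. The restriction does not depend on having infinitely many variables.

**Theorem 3.** *Let $G$ have any exchangeable law on decomposable graphs on $[n]$, and let $p\le n$. The law of $G^{[p]}$ is within total variation distance $3p^2/n$ of a mixture of cut schemes.*

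*The scale $\sqrt n$ is optimal. For the randomly labeled second-order autoregressive graph, the distance to the set of these mixtures tends to one when $p^2/n\to\infty$.*

Both theorems are proved in SM Section S3. The two forms of consistency have little in common.

**Corollary 1.** *A family is consistent under both operations if and only if its graphs are disjoint unions of cliques whose vertex sets follow a mixture of Kingman paintboxes.*

*Proof.* Compute the probability of the edge under $\pi_2$ from $\pi_3$ in both ways. The difference is $\pi_3(1\sim3,\ 3\sim2,\ 1\not\sim2)$, which must vanish. By consistency under conditioning, there is almost surely no induced three-vertex path in any dimension. The graphs are therefore disjoint unions of cliques. On these, both operations restrict the vertex partition, and Kingman's theorem on exchangeable partitions gives the result. ∎

## 5 Size of the skeleton

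A subtree scheme has *size* $m$ if its skeleton is a finite tree with at most $m$ nodes, its subtrees are spanned by nodes, and its pendant points are nodes. The private leaves are not counted. The models in (1) on $m$-node skeletons are mixtures of such schemes with no pendant types, so our lower bounds apply to them. Both lower bounds use the following example.

**Example 3.** For $q\ge2$, the skeleton of the *$q$-spider scheme* has a center and $q$ legs. Each leg is a path with nodes $1,\dots,3q$, numbered outward. All types are core.

With probability $1/2$ a vertex is a *hub*. It occupies the center and the first $u_i$ nodes of each leg $i$, where $u_1,\dots,u_q$ are independent and uniform on $[3q]$. Otherwise it is a *tip* of type $(i,s)$, and occupies nodes $s,\dots,3q$ of leg $i$. Here $(i,s)$ is uniform on $[q]\times\{q+1,\dots,2q\}$.

The hubs form a clique, and so do the tips on any one leg. A hub is adjacent to a tip $(i,s)$ exactly when $u_i\ge s$.

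### 5.1 Error in the edges

An *edit* adds or deletes one edge.

**Theorem 4.** *Let $m\ge1$.*

1. *For every subtree scheme there is a scheme of size $m$ such that, for every $p$, their graphs can be coupled to differ by at most $3p^2/\sqrt m$ edits in expectation.*
2. *Let $q=\lceil2\sqrt m\rceil$. With probability tending to one as $p\to\infty$, the graph of the $q$-spider scheme is at least $p^2/(2000\sqrt m)$ edits from every graph that a scheme of size $m$ can return.*

For interval graphs, grouping the left endpoints into $m$ consecutive blocks costs at most $p^2/m$ edits. The square root comes from branching. With $q$ legs, making the tips pendant loses a proportion of order $1/q$ of the pairs. Sharing the $m$ nodes among the legs misspecifies a proportion of order $q/m$. The two errors balance when $q$ is of order $\sqrt m$.

### 5.2 Error in total variation

A skeleton with $p$ nodes, suitably chosen, can host any one decomposable graph on $p$ vertices. Reproducing a prior with independent subtrees takes many more.

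**Theorem 5.**

1. *If $\pi$ is consistent under conditioning, then $\pi_p$ is within total variation distance $p^2/(2m)$ of a mixture of schemes of size $m$.*
2. *For every $\varepsilon>0$ there is $c>0$ with the following property. For all large $p$, the $p$-vertex law of some spider scheme is at distance at least $1-\varepsilon$ from every mixture of schemes of size $m\le cp^2$.*

The first part is the sampling argument of Diaconis and Freedman (1980). The second shows that neither pendant leaves nor a better choice of subtrees improves its order. The proofs of Theorems 4 and 5 are in SM Section S4.

## 6 Discussion

The skeleton in (1) was introduced as a computational device. Theorems 1 and 2 show that every exchangeable, dimension-free prior on decomposable graphs has one. For subtree schemes it need not even be random. Algorithm 1 depends only on the topology of $t$, and every compact real tree embeds homeomorphically in Ważewski's universal dendrite (Nadler, 1992, Ch. X).

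The results also delimit the choice of prior. A subtree scheme has a constant edge probability, so its graphs are dense or empty. Cut schemes can be sparse, but exclude separators with two or more vertices. A sparse exchangeable prior that allows larger separators must therefore give up both forms of consistency.

The representations are not unique, and we have not described when two schemes give the same prior. The constants in Theorem 4 are not optimized. Our results concern priors, and make no claim about the mixing of posterior samplers.

## References

Blair, J. R. S. and Peyton, B. (1993). An introduction to chordal graphs and clique trees. In *Graph Theory and Sparse Matrix Computation*. Springer, 1–29.

de Joannis de Verclos, R. (2019). Chordal graphs are easily testable. arXiv:1902.06135.

Diaconis, P. and Freedman, D. (1980). Finite exchangeable sequences. *Ann. Probab.* 8, 745–764.

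Diaconis, P., Holmes, S. and Janson, S. (2013). Interval graph limits. *Ann. Comb.* 17, 27–52.

Diaconis, P. and Janson, S. (2008). Graph limits and exchangeable random graphs. *Rend. Mat. Appl.* 28, 33–61.

Elek, G. and Szegedy, B. (2012). A measure-theoretic approach to the theory of dense hypergraphs. *Adv. Math.* 231, 1731–1772.

Elek, G. and Tardos, G. (2022). Convergence and limits of finite trees. *Combinatorica* 42.

Elmasri, M. (2017). On decomposable random graphs. arXiv preprint.

Elmasri, M. (2022). Parallel sampling of decomposable graphs using Markov chain on junction trees. arXiv:2209.02008.

Fiat, N. and Ron, D. (2021). On efficient distance approximation for graph properties. *Proc. SODA*. arXiv:2001.01452.

Forman, N., Haulk, C. and Pitman, J. (2018). A representation of exchangeable hierarchies by sampling from random real trees. *Probab. Theory Related Fields* 172, 1–29.

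Gavril, F. (1974). The intersection graphs of subtrees in trees are exactly the chordal graphs. *J. Combin. Theory Ser. B* 16, 47–56.

Hénard, O. and Maillard, P. (2016). On trees invariant under edge contraction. *J. Éc. polytech. Math.* 3, 365–400.

Janson, S. (2016). Graph limits and hereditary properties. *European J. Combin.* 52, 321–337. Numbering as in arXiv:1102.3571.

Kingman, J. F. C. (1978). The representation of partition structures. *J. London Math. Soc.* 18, 374–380.

Lauritzen, S. L. (1996). *Graphical Models*. Oxford University Press.

Lovász, L. and Szegedy, B. (2006). Limits of dense graph sequences. *J. Combin. Theory Ser. B* 96, 933–957.

Nadler, S. B. (1992). *Continuum Theory: An Introduction*. Marcel Dekker.

Paul, C. and Protopapas, E. (2022). Tree-layout based graph classes: proper chordal graphs. arXiv:2211.07550.

Şeker, O., Heggernes, P., Ekim, T. and Taşkın, Z. C. (2018). Generation of random chordal graphs using subtrees of a tree. arXiv:1810.13326.

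Studený, M. (1997). On marginalization, collapsibility and precollapsibility. In *Distributions with Given Marginals and Moment Problems*. Kluwer, 191–198.

# Supplementary material

## S1 Limits of forest orders

Let $(V_n,\preceq)$ be finite forest orders with $|V_n|\to\infty$. Fix a nonprincipal ultrafilter, take limits along it, and let $\Omega$ be the ultraproduct of the sets $V_n$. We use the following facts (see Elek and Szegedy, 2012, Sec. 2.7).

**(F1)** Relations on the $V_n$ induce relations on $\Omega$, and first-order properties are preserved. In particular $\preceq$ is a forest order on $\Omega$, and (L1) and (L2) persist if they hold for every $n$.

**(F2)** Each $\Omega^k$ carries a complete probability measure $\mu_k$, the Loeb measure. An ultraproduct of subsets of $V_n^k$ has as its measure the limit of their relative sizes. Limits of uniformly bounded functions are measurable. Write $\mu=\mu_1$, with $\sigma$-field $\mathcal A$. Then $\mu_k$ extends $\mu^{\otimes k}$ to a larger $\sigma$-field, on which Fubini's theorem still holds.

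**(F3)** Let $E\subseteq\Omega^2$ be the limiting adjacency relation of graphs $G_n$ on $V_n$, and let $W=\mathbb E[\mathbf 1_E\mid\mathcal A\otimes\mathcal A]$. For induced subgraphs, $\lim s(H,G_n)$ is the probability of $H$ under the kernel $W$.

To see (F3), write the limit as the $\mu_p$-integral of a product of factors $\mathbf 1_E(x_i,x_j)$ and $1-\mathbf 1_E(x_i,x_j)$. With the other coordinates fixed, each factor is multiplied by a function of the form $f(x_i)g(x_j)$. So $\mathbf 1_E$ can be replaced by $W$, one factor at a time.

**Lemma S1.** *There are a rooted compact real tree $t$, a measurable surjection $\xi:\Omega\to t$ and a set $K\in\mathcal A$ such that:*

*(a) $x\preceq y$ implies $\xi(x)\le\xi(y)$, and for every $y$ the sets $\mathrm{an}(y)$ and $\{x\in K:\xi(x)\le\xi(y)\}$ differ by a null set;*

*(b) for every antichain $Z\subseteq t$, in particular for a single point, $\{x\in K:\xi(x)\in Z\}$ is null;*

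*(c) $\xi$ maps the restriction of $\mu$ to $K$ to the length measure of $t$.*

*Proof.* Join a new root to the minimal elements of $V_n$, and give every edge length $1/|V_n|$. This is a real tree $t_n$ of total length one. Let $(t,d)$ be the metric ultralimit of the $t_n$, with root $o$. It is complete and geodesic and satisfies the four-point condition, so it is a real tree. For $\delta\le1$, a $\delta$-separated subset of $t_n$ has at most $2/\delta$ points. Hence $t$ is totally bounded, and so compact.

For $x=(x_n)$, let $\xi(x)$ be the limit of the points $x_n$. This map is onto, and it is measurable because distances to a fixed point are measurable by (F2). Counting edges in $t_n$ gives

$$h(x):=d(o,\xi(x))=\mu(\mathrm{an}(x)),\qquad d(\xi(x),\xi(y))=\mu(\mathrm{an}(x)\,\triangle\,\mathrm{an}(y)).$$

Consequently

$$\xi(x)\le\xi(y)\iff\mu(\mathrm{an}(x)\setminus\mathrm{an}(y))=0,\tag{S1}$$

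which gives the first part of (a). In $t_n$, the ancestors of a vertex have heights $1/|V_n|,2/|V_n|,\dots$. Therefore

$$\xi\text{ maps the restriction of }\mu\text{ to }\mathrm{an}(y)\text{ to length on }[o,\xi(y)].\tag{S2}$$

Choose $y_1,y_2,\dots$ whose images are dense in $t$, and put $K=\bigcup_i\mathrm{an}(y_i)$. For every $y$,

$$\mu(\mathrm{an}(y)\setminus K)\le\inf_i d(\xi(y),\xi(y_i))=0.$$

For the other inclusion in (a), suppose that $x\in\mathrm{an}(y_i)\setminus\mathrm{an}(y)$ and $\xi(x)\le\xi(y)$. The set $\mathrm{an}(y_i)\cap\mathrm{an}(y)$ is an initial segment of the chain $\mathrm{an}(y_i)$ that omits $x$. It therefore equals $\mathrm{an}(x)\cap\mathrm{an}(y)$, and (S1) gives $h(x)=\mu(\mathrm{an}(y_i)\cap\mathrm{an}(y))$. By (S2), the elements of $\mathrm{an}(y_i)$ at this one height form a null set. A union over $i$ proves (a).

An antichain meets each segment $[o,\xi(y_i)]$ at most once, so (S2) proves (b). By (a) and (S2), the image measure in (c) is length on every segment from the root. By (b), it gives no mass to the maximal points of $t$. This proves (c). ∎

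## S2 Proof of Theorem 1

Mixtures of subtree schemes are consistent by Proposition 2. The graphs sampled from a kernel converge to it almost surely (Lovász and Szegedy, 2006), so every kernel (2) is a limit of decomposable graphs. By Proposition 1, it remains to represent each limit family by a subtree scheme.

Let $G_n$ define the limit family. Give each $G_n$ a layout and apply Lemma S1. For $x=(x_n)\in\Omega$, define $L_x$ as in Section 2 and put $T_x=\xi(L_x)$. This is the ultralimit of the subtrees of $t_n$ spanned by $L_{x_n}$. It is thus a subtree of $t$, with least point $\xi(x)$. The maps $x\mapsto d(a,T_x)$, for $a\in t$, are measurable by (F2), so $x\mapsto T_x$ is measurable. The indicators in (2) are then $\mathcal A\otimes\mathcal A$-measurable.

*Claim.* For every $x$ and almost every $y\in K$, if $x\prec y$ and $\xi(y)\in T_x$, then $x\sim y$.

Choose $z_1,z_2,\ldots\in L_x$ whose images are dense in $T_x$. The maximal points of $T_x$ form an antichain, so by Lemma S1(b) we may assume that $\xi(y)<a$ for some $a\in T_x$. Every point $b$ with $d(a,b)<d(a,\xi(y))$ satisfies $\xi(y)\le b$. Hence $\xi(y)\le\xi(z_j)$ for some $j$. Outside a countable union of null sets, Lemma S1(a) gives $y\preceq z_j$. Now $x\prec y\preceq z_j$ and $x\sim z_j$, so (L2) proves the claim.

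By Fubini's theorem, for $\mu_2$-almost every pair $(x,y)$ we have $x\ne y$, and both the claim and the equivalence

$$x\prec y\iff x\in K\text{ and }\xi(x)\le\xi(y)\tag{S3}$$

hold for the pair in either order. Consider such a pair.

- **Neither type is in $K$.** By (S3) they are incomparable, and by (L1) they are nonadjacent.
- **Only $x$ is in $K$.** If $x\sim y$, then (L1) and (S3) force $x\prec y$. Thus $y\in L_x$ and $\xi(y)\in T_x$.
- **Both types are in $K$.** If $x\sim y$, say with $x\prec y$, then $\xi(y)\in T_x\cap T_y$. Conversely, let $a\in T_x\cap T_y$. Both $\xi(x)$ and $\xi(y)$ lie on $[o,a]$, say with $\xi(x)\le\xi(y)$. Then $\xi(y)\in[\xi(x),a]\subseteq T_x$, and $x\prec y$ by (S3). The claim gives $x\sim y$.

Taking conditional expectations shows that the kernel $W$ in (F3) has the form (2) almost everywhere, with $\rho$ its restriction to $K\times(\Omega\setminus K)$. The last assertion of the theorem is Lemma S1(c). ∎

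The data of this scheme involve only countably many sets of $\mathcal A$. They therefore factor through $\{0,1\}^{\mathbb N}$, and the types may be taken uniform on $[0,1]$.

## S3 Proof of Theorems 2 and 3

**Lemma S2.** *Every decomposable graph $G$ on $n$ vertices has a forest order, in which comparable vertices share a connected component, with the following property. Draw $p$ vertices independently and uniformly, and let $A$ be the set drawn. With probability at least $1-3p^2/n$, the draws are distinct and all distinct $u,v\in A$ satisfy:*

$$\begin{gathered}u\sim v\text{ in }G^A\iff u,v\text{ lie in one component of }G\text{, and}\\ \text{no }w\in A\setminus\{u,v\}\text{ is an ancestor of exactly one of them.}\end{gathered}\tag{S4}$$

*Proof.* Choose a root vertex in each component. Write $w\preceq u$ if every path to $u$ from its root contains $w$. The ancestors of $u$ are ordered as they occur along any such path, so this is a forest order.

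Let $u,v,w$ be distinct vertices in one component. If $w$ is an ancestor of exactly one of $u,v$, it separates them. If it is an ancestor of neither, both reach the root while avoiding $w$, so it does not separate them. If it is an ancestor of both and separates them, it is their last common ancestor. Indeed, a later common ancestor could be joined to both $u$ and $v$ while avoiding $w$.

We exclude three events.

- Two draws coincide. This has probability at most $p^2/(2n)$.
- The set $A$ contains a minimal separator of $G$ with at least two vertices. There are fewer than $n$ of these, and each lies in $A$ with probability at most $p^2/n^2$.
- A draw is the last common ancestor of two other draws and differs from both. Any $p-1$ vertices span a subforest with fewer than $p$ branch points, so this has probability at most $p^2/n$.

Now $u,v$ are nonadjacent in $G^A$ exactly when $A\setminus\{u,v\}$ contains a minimal set separating them in $G$. Outside the three events, this set is empty or a single vertex, and the preceding paragraph gives (S4). ∎

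### S3.1 Theorem 2

Mixtures of cut schemes are consistent by Proposition 3.

The graph defined by the right side of (S4) is the line graph of a forest. To see this, restrict the order to $A$, add a new root for each component of $G$, and identify each vertex with the edge to its parent. If $\pi$ is consistent under marginalization, we may apply Lemma S2 to a graph drawn from $\pi_n$. It follows that $\pi_p$ gives mass at most $3p^2/n$ to graphs that are not line graphs of forests. Letting $n\to\infty$ proves the assertion on the support.

By Proposition 1, it remains to represent a limit family, defined by graphs $G_n$. Apply Lemma S1 to the orders of Lemma S2. The law $\pi_p$ is then that of the graph defined by (S4) on a $\mu_p$-distributed point of $\Omega^p$.

The relation of sharing a component is an equivalence relation on $\Omega$. Let $\Omega_1,\Omega_2,\dots$ be its classes of positive measure. By Fubini's theorem, almost every equivalent pair lies in one of these classes.

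The symmetric difference of $[o,\xi(u)]$ and $[o,\xi(v)]$ is $[\xi(u),\xi(v)]$ with one point removed. By Lemma S1(a,b), for almost every triple $(u,v,w)$,

$$w\text{ is an ancestor of exactly one of }u,v\iff w\in K\text{ and }\xi(w)\in[\xi(u),\xi(v)].$$

When $u,v\in\Omega_k$, the left side also forces $w\in\Omega_k$.

Take one copy of $t$ for each $k$. Place $x\in\Omega_k$ at $\xi(x)$ in the $k$th copy, and mark it core when $x\in K$. Make all remaining types isolated. Core points have no atoms by Lemma S1(b), so this is a cut scheme. Its graph agrees $\mu_p$-almost everywhere with (S4). It is also product measurable, so its law under $\mu_p$ is its law under independent types. ∎

### S3.2 Theorem 3

By exchangeability, the law of $G^{[p]}$ is a mixture of the laws $s(\cdot,G)$, so we may fix $G$. Take the forest of Lemma S2 and add a new root to each of its trees. Each vertex $v$ now has an edge $e_v$ to its parent. Define a cut scheme by choosing $v$ uniformly and placing a core point uniformly on $e_v$.

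When the $p$ points fall on distinct edges, Algorithm 2 returns the graph on the right side of (S4). Couple sampling with and without replacement so that they agree whenever the former has no repeats. Lemma S2 then gives the bound.

For optimality, let $i\sim j$ when $1\le|i-j|\le2$, and let $A$ be a uniform $p$-subset of $[n]$. The number of pairs $\{i,i+1\}\subseteq A$ equals $j$ with probability $\binom{p-1}{j}\binom{n-p+1}{p-j}/\binom np$. This hypergeometric law has mean $p(p-1)/n\to\infty$ and variance at most its mean.

With probability tending to one there are three such pairs, and hence $u<i<i+1<v$ all in $A$. In $G^A$, the vertices $u,v$ are connected and nonadjacent. No single vertex separates them, because $G$ is 2-connected. This cannot happen in the line graph of a forest, whereas cut schemes return only such graphs by Theorem 2. ∎

## S4 Proof of Theorems 4 and 5

Let $\mathcal H_m$ be the class of graphs with the following representation on a tree with at most $m$ nodes. Each vertex is either core, with a subtree, or pendant, with a node. Core vertices are adjacent exactly when their subtrees meet. A pendant vertex can be adjacent only to core vertices whose subtrees contain its node.

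Schemes of size $m$ return graphs in $\mathcal H_m$. The class is closed under induced subgraphs, and its members are decomposable.

**Lemma S3.** *In such a representation, let $Q$ be a clique of core vertices. For every other core vertex $w$, the neighborhood of $w$ in $Q$ is one of the sets $\{u\in Q:z\in T_u\}$, where $z$ is a node. There are at most $m$ of these sets.*

*Proof.* By the Helly property, the subtrees of $Q$ share a node $r$. A subtree containing $r$ meets $T_w$ exactly when it contains the node of $T_w$ nearest to $r$. ∎

### S4.1 Theorem 4, upper bound

We first show that every decomposable $G$ on $n$ vertices is within $3n^2/\sqrt m$ edits of $\mathcal H_m$. Put $\gamma=\sqrt{2/m}$. We may assume that $\gamma<1$, since otherwise deleting every edge suffices.

Fix a layout. Call a vertex *heavy* if it has more than $\gamma n$ descendants, counting itself, and *light* otherwise. Ancestors of heavy vertices are heavy. The maximal heavy vertices have disjoint sets of descendants, so there are fewer than $1/\gamma$ of them. The heavy vertices can therefore be partitioned into fewer than $1/\gamma$ paths, each directed away from a root.

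Cut each path into blocks of $\lceil\gamma^2n\rceil$ consecutive vertices, allowing one shorter block. There are at most $\gamma^{-2}+\gamma^{-1}\le m$ blocks. Contract each block to a node, and join the components arbitrarily to form a tree. Use a single node if there are no blocks.

Make each heavy vertex $v$ core, with the blocks that meet $L_v$ as its subtree. Make each light vertex pendant at the block of its last heavy ancestor, or at any node if it has none. It can keep all its heavy neighbors. Indeed, each such neighbor $u$ is an ancestor, and $L_u$ contains the last heavy ancestor by (L2).

The only edges lost join two light vertices. Each joins a light vertex to one of its descendants, so there are at most $\gamma n^2$ of them.

An edge $uv$ is gained when $L_u$ and $L_v$ are disjoint but meet the same block of some path $P$. Their intersections with $P$ are disjoint intervals. Suppose that of $L_u$ comes first, so that it ends in this block. The first vertex of $L_v\cap P$ lies later in the block and has its parent outside $L_v$. It is therefore $v$ itself. Given $u$ and $P$, there are at most $\lceil\gamma^2n\rceil-1\le\gamma^2n$ choices of $v$. At most $\gamma n^2$ edges are gained, and the number of edits is at most $2\gamma n^2<3n^2/\sqrt m$.

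Given a subtree scheme, choose decomposable graphs $G_n$ converging to it, with approximations $G_n'\in\mathcal H_m$ as above. Let $W,W'$ be their kernels from (F3), on the same ultraproduct. There are finitely many trees with at most $m$ nodes, so the tree of $G_n'$ is constant along the ultrafilter. Each $x\in\Omega$ inherits a core subtree or a pendant node. By (F1), $W'$ is the kernel of a scheme of size $m$.

Conditional expectation is an $L^1$ contraction, so $\|W-W'\|_1\le6/\sqrt m$. Sample from both kernels with the same types and the same uniform variable for each pair. The expected number of disagreements is $\binom p2\|W-W'\|_1\le3p^2/\sqrt m$. ∎

### S4.2 Theorem 4, lower bound

The spider scheme has finitely many types. With probability tending to one, its graph contains an induced subgraph $H$ with $N=(1/2-o(1))p$ hubs and $N$ tips, in which all hub types are equally frequent and so are all tip types. We show that every $H'\in\mathcal H_m$ on these vertices is at least $N^2/(150q)$ edits from $H$, for large $N$. Since $q\le3\sqrt m$, this proves the bound.

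A decomposable graph with $N$ vertices and clique number $\omega$ has at least $(N-\omega)^2/2$ non-edges. Indeed, list its vertices in an order extending a layout. The earlier neighbors of the $i$th vertex form a clique with it, so it has at least $i-\omega$ earlier non-neighbors.

A clique of $H'$ has at most one pendant vertex. Hence, unless $H'$ has a clique $Q$ of at least $11N/12$ core hubs, it has lost at least $(N/12-1)^2/2\ge N^2/(150q)$ edges. Assume that $Q$ exists.

For each tip type $(i,s)$, exactly $N/(3q)$ hubs have $u_i=s$. Call the type *good* if at least half of these hubs lie in $Q$. At most $N/12$ hubs lie outside $Q$, so each leg has at most $q/2$ types that are not good. There are thus at least $q^2/2$ good types.

The $H$-neighborhoods in $Q$ of two distinct good types differ in at least $N/(6q)$ vertices. For $(i,s)$ and $(i,s')$ with $s<s'$, they differ on the hubs with $u_i=s$. For types on different legs $i,j$, they differ on every hub with one of $u_i,u_j$ at most $q$ and the other above $2q$. At least $2N/9-N/12\ge N/(6q)$ of these hubs lie in $Q$.

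Each set in Lemma S3 is therefore at distance less than $N/(12q)$ from the neighborhood of at most one good type. Since $m\le q^2/4$, at least $q^2/4$ types are at distance at least $N/(12q)$ from all those sets. These types account for at least $N/4$ tips.

If at least $N/8$ of these tips are core in $H'$, they require $(N/8)\cdot N/(12q)=N^2/(96q)$ edits. Otherwise at least $N/8$ of them are pendant, and so pairwise nonadjacent in $H'$. They lie in $q$ cliques of $H$. By convexity, at least $q\binom{N/(8q)}2=(1-o(1))N^2/(128q)$ edges were deleted. ∎

### S4.3 Theorem 5

For the upper bound we may assume that $m\ge p$. Draw $G$ from $\pi_m$, take a junction tree of $G$ with at most $m$ nodes as the skeleton, and sample $p$ of its $m$ vertex subtrees with replacement. Given that the vertices are distinct, the resulting graph has law $\pi_p$. A repeat has probability at most $p^2/(2m)$.

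For the lower bound, split $[p]$ into $I=[\lfloor p/2\rfloor]$ and its complement $J$. Given a graph on $[p]$, let $Q$ be a largest clique of $G_I$, chosen by a fixed rule. The *trace* of $j\in J$ is its neighborhood in $Q$, and $j$ is *partial* if its trace is not $Q$. Let $\mathcal E_k$ be the event that the partial vertices have distinct traces and span at least $k$ disjoint edges.

*Schemes of size $m$.* Condition on the types in $I$ and on $G_I$. The traces are then independent and identically distributed. The clique $Q$ has at most one pendant vertex. By Lemma S3, the traces of partial core vertices lie in a collection $\mathcal S$ of at most $2m$ proper subsets of $Q$, determined by the conditioning.

Every edge has a core endpoint. So on $\mathcal E_k$, at least $k$ traces fall in $\mathcal S$, and all traces in $\mathcal S$ are distinct. Given which traces fall in $\mathcal S$, they are independent with a common law on $\mathcal S$. The chance of no repeat is largest for the uniform law, and the birthday bound gives

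$$\mathbb P(\mathcal E_k)\le\exp\{-k(k-1)/(4m)\}.\tag{S5}$$

The same bound holds for mixtures.

*The spider scheme.* Take $q=Cp$, for a fixed positive integer $C$. Let $N$ be the number of hubs in $I$. By Chernoff bounds, the following hold with probability tending to one: $N\ge p/5$, every tip is adjacent to at most $3N/4$ of these hubs, and every leg carries fewer than $N/4$ tips. Then $Q$ is the set of hubs in $I$, and the partial vertices are the tips in $J$.

Condition only on which vertices are hubs, with $N\ge p/5$. Two tips on different legs have the same neighbors among the hubs of $I$ with probability at most $(7/9)^N$. For two tips on the same leg, this probability is at most

$$\frac1q+\frac2q\sum_{j\ge1}e^{-jN/(3q)}\le\frac1q+\frac6N\le\frac{31}p,$$

where $j$ is the distance between their starting nodes. Two tips share a leg with probability $1/q$, and $J$ contains at most $p^2/8$ pairs. The probability of a repeated trace among partial vertices is thus at most $4/C+o(1)$.

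The number of tips from $J$ on a given leg converges in law to a Poisson variable with mean $1/(4C)$. The expected number of legs with at least two such tips is therefore asymptotic to $2ap$, for some $a=a(C)>0$. Changing one type changes this number by at most one. By the bounded differences inequality, it is at least $k=\lceil ap\rceil$ with probability tending to one. These legs supply disjoint edges, so

$$\mathbb P(\mathcal E_k)\ge1-4/C-o(1).$$

Choose $C\ge12/\varepsilon$, and then choose $c$ with $\exp\{-a^2/(8c)\}\le\varepsilon/3$. For $m\le cp^2$ and large $p$, comparison with (S5) gives total variation distance at least $1-\varepsilon$. ∎
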